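\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}

\title{Sampling rate and gain of linear output feedback\\ for heat equations with unknown potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heat equation with a known potential, controlled on one open set and observed on another, can be stabilized by a linear output feedback with any sampling period. We study the case where the potential is real and time-independent but unknown, and only a bound $M$ on its sup norm is given. For any two nonempty open sets in a bounded $C^2$ domain or in a cube, we construct one linear sampled-data law that stabilizes all these equations at a prescribed rate. For a fixed decay rate, a sampling rate $\exp(CM^p)$ suffices and the norm of the law is at most $\exp\exp(CM^p)$, where $p=1/2$ in dimension one and $p=2/3$ otherwise. We then prove two lower bounds on the unit cube, for large $M$. If both sets lie in a slab $\{x_1<b\}$ with $b<1/2$, every stabilizing linear sampled-data law has sampling rate at least $\exp(c\sqrt M)$, whatever its gain, memory and hold function. If the sets are at positive distance from each other and from one face, every stabilizing linear law, sampled or not, has norm at least $\exp\exp(c\sqrt M)$. In dimension one, under these geometric conditions, both orders are therefore sharp. The lower bounds come from an isospectral family of bounded potentials along which the heat kernel on a slab is an affine function of an exponentially large parameter.
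\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain of class $C^2$ or the cube $(0,1)^d$, and let $\omega,\omega_1\subset\Omega$ be nonempty open sets. For a real function $V\in L^\infty(\Omega)$, put $A=\Delta-V$, with domain $H^2(\Omega)\cap H_0^1(\Omega)$. We consider the system
\begin{equation}\label{eq}
y'(t)=Ay(t)+\one_\omega u(t),\qquad z(t)=\one_{\omega_1}^*y(t),\qquad y(0)\in L^2(\Omega),
\end{equation}
with control $u$ and output $z$. The designer of the feedback does not know $V$. It is only known that $V$ belongs to
\[
\cV_M=\{V\in L^\infty(\Omega;\R):\ \|V\|_\infty\le M\},\qquad M\ge1 .
\]

\subsection{Notations}

The operator $\one_O$ extends functions on $O$ by zero, and $\one_O^*$ restricts functions to $O$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ in all $L^2$ spaces and $|\cdot|$ in Euclidean spaces. The spectral projection of $-A$ on $(-\infty,\Lambda]$ is $P_\Lambda$. The letters $c$ and $C$ denote positive constants that depend only on the geometry and may change from line to line. We set
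\[
p=\tfrac12\ \text{ if }d=1,\qquad p=\tfrac23\ \text{ if }d\ge2 .
\]

Let $\cF:C([0,\infty);L^2(\omega_1))\to L^\infty_{\rm loc}([0,\infty);L^2(\omega))$ be linear. Its \emph{norm} (or gain) $\|\cF\|\in[0,\infty]$ is the infimum of the finite constants $G$ such that
\[
\|\cF z\|_{L^\infty(0,t;L^2(\omega))}\le G\max_{0\le s\le t}\|z(s)\|\quad\text{for all }z\text{ and }t .
\]
We call $\cF$ a \emph{sampled-data law} with instants $0=t_0<t_1<\cdots\to\infty$ if, for each $n$, the restriction of $\cF z$ to $[t_n,t_{n+1})$ depends only on $z(t_0),\dots,z(t_n)$. If $t_n=nT$, then $T$ is the \emph{sampling period}. A \emph{linear law} is a map $\cF$ that is sampled-data or has finite norm. In either case, (\ref{eq}) with $u=\cF z$ has a unique solution. The law \emph{stabilizes $\cV_M$} if this solution tends to zero for every $V\in\cV_M$ and every $y(0)$.

\subsection{Aims, previous works and motivations}

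{\bf Aims.} We ask two questions. How often must a linear law sample the output in order to stabilize $\cV_M$? How large must its norm be?

\medskip\noindent{\bf Some previous works.}
Many sampled-data stabilization results for parabolic equations hold when the period is small enough; see \cite{LRT,FB,KK,RDK}. Lin, Liu and Wang \cite{LLW} removed this restriction for (\ref{eq}). For every period and every decay rate they constructed a linear output feedback, and they bounded its norm from above and below. Their work builds on the impulse feedback of Phung, Wang and Xu \cite{PWX}. Both designs use the eigenfunctions of $A$, and hence the exact potential.

Uncertain reaction terms have been treated by linear feedback when sensors and actuators are spread over the whole domain \cite{FB}, or when the uncertainty is small \cite{LP}. Large uncertainty is usually handled by nonlinear adaptive or switching laws \cite{SK,LM}. In finite dimensions, linear periodic laws are known to tolerate much more uncertainty than time-invariant ones \cite{KPT}. Luo and Miller \cite{LuM} and Miller \cite{Mi} showed that such laws can stabilize compact sets of plants by fast probing. For parabolic equations with unknown potentials, we are not aware of an earlier bound on the sampling rate or on the gain that applies to all linear laws.

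\medskip\noindent{\bf Motivations.}
Fast sampling is expensive, and this was the reason for allowing an arbitrary period in \cite{LLW}. The observability estimates behind that paper involve $V$ only through $\|V\|_\infty$. One may therefore hope that the law itself can be made to depend only on a bound for $V$, still with an arbitrary period. We show that this is false in general, and we measure by how much it fails.

\subsection{Main results}

The following statements are Theorems \ref{th:up}, \ref{th:rate} and \ref{th:norm}.

(i) Let $\gamma>0$ and $S=M^p+\sqrt\gamma$. For every period $T\le e^{-CS}$ there is a linear sampled-data law $\cF$, independent of $V$, such that for all $V\in\cV_M$,
\[
\|y(t)\|+\|u(t)\|\le e^{CS}e^{-\gamma t}\|y(0)\|,\qquad \|\cF\|\le\exp(e^{CS}).
\]
It is time-periodic, it uses finitely many sensors and actuators, and its control is piecewise constant in time.

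(ii) Let $\Omega=(0,1)^d$ and $\omega\cup\omega_1\subset\{x_1<b\}$ with $b<1/2$. For large $M$, a linear sampled-data law that stabilizes $\cV_M$ takes at least $e^{c\sqrt M}$ samples per unit time on average.

(iii) Let $\Omega=(0,1)^d$, $\omega\cup\omega_1\subset\{x_1<b\}$ with $b<1$, and ${\rm dist}(\omega,\omega_1)>0$. For large $M$, a linear law that stabilizes $\cV_M$ has norm at least $\exp(e^{c\sqrt M})$.

\medskip
Let $T_*(M)$ be the supremum of the sampling periods, and $G_*(M)$ the infimum of the norms, of linear laws that stabilize $\cV_M$. For $\Omega=(0,1)$ and large $M$, statement (i) with $\gamma=1$ matches the lower bounds:
\begin{align*}
c\sqrt M&\le\ln\frac1{T_*(M)}\le C\sqrt M&&\text{in the geometry of (ii)},\\
c\sqrt M&\le\ln\ln G_*(M)\le C\sqrt M&&\text{in the geometry of (iii)}.
\end{align*}

We add some comments.
\begin{itemize}
\item In (ii) the law may read the whole function $z(t_n)$ without error, remember all samples, and use unbounded gains and any waveform between samples. The sets $\omega$ and $\omega_1$ may coincide.

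\item The bound on $\|\cF\|$ in (i) is uniform as $T\to0$. The state and the control are only exponentially large in $S$, whereas the norm, which measures the response to measurement errors, is doubly exponential. By (iii), a doubly exponential norm cannot in general be avoided by another linear design.

\item For $d\ge2$ a gap remains between the exponents $1/2$ and $2/3$; the latter comes only from the spectral inequality. We do not know whether (ii) holds for $1/2\le b<1$, or whether (ii) and (iii) have analogues in general domains. Both lower bounds use linearity and say nothing about nonlinear laws.

\item Several tools are borrowed. Probing the plant with a signal that is linear in the data is the idea of \cite{LuM,Mi}. We use it to run Landweber's iteration \cite{La}, and we obtain the transposed matrix by entrywise experiments as in learning control \cite{BKO}. Prediction without a model rests on the polynomials of Newman and Rivlin \cite{NR,SV}. The polynomial argument in (ii) is a time-varying relative of the gain margin bounds in \cite{Ta,KPT}. The main new ingredient is the family of potentials in Theorem \ref{th:fam}, which we build by the Gelfand--Levitan method \cite{GL,PT}.
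\end{itemize}

\subsection{Plan of this paper}

Section 2 contains controllability and prediction estimates that are uniform in the potential. Section 3 constructs the family of potentials. Section 4 states and proves the three main theorems.

\section{Controllability and prediction, uniformly in the potential}

In this section $S\ge M^p$ and $V\in\cV_M$. Thus $S\ge1$ and $M\le S^2$, and
\begin{equation}\label{grow}
\|e^{tA}\|\le e^{tS^2}\le e^{3S}\qquad(0\le t\le 3/S).
\end{equation}
Fix cubes $Q\subset\omega$ and $Q_1\subset\omega_1$, and divide each into $N$ congruent subcubes. Let $B:\R^N\to L^2(\Omega)$ map the standard basis to the $L^2$-normalized indicators of the subcubes of $Q$. Let $\cC:L^2(\Omega)\to\R^N$ take the inner products with the normalized indicators of the subcubes of $Q_1$. Both operators have norm one. Moreover $Bv$ is an admissible control value, and $\cC y$ can be read from the output.

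For $\tau\in[\frac1{2S},\frac1S]$ put
\begin{equation}\label{RH}
\cR=\int_\tau^{2\tau}e^{sA}B\,ds,\qquad H=\cC\cR\in\R^{N\times N}.
\end{equation}
If $y(0)=\zeta$, and the control equals $Bv$ on $[\tau,2\tau)$ and vanishes elsewhere, then $y(3\tau)=e^{3\tau A}\zeta+\cR v$. The main result of this section finds a good $v$ from input-output quantities alone.

\begin{theorem}\label{th:ctrl}
There is $C_1=C_1(\Omega,\omega,\omega_1)\ge12$ with the following property. Put $\kappa=e^{C_1S}$ and $D=\lceil\kappa^{12}\rceil$. One can choose $N\le\kappa$, independently of $V$ and $\tau$, so that for every $\zeta\in L^2(\Omega)$ the iteration
\begin{equation}\label{land}
v_0=0,\qquad v_{i+1}=v_i-\kappa^{-2}H^\top(Hv_i+g),\qquad g:=\cC e^{3\tau A}\zeta,
\end{equation}
satisfies
\begin{equation}\label{landest}
|v_i|\le2\kappa^2\|\zeta\|\quad(0\le i\le D),\qquad
\|e^{3\tau A}\zeta+\cR v_D\|\le8\kappa^{-2}\|\zeta\| .
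\end{equation}
\end{theorem}

Note that $e^{3S}\le\kappa$ and $\kappa\ge e^{12}$. In particular $\|H\|\le\|\cR\|\le\kappa$. We need two lemmas, which are proved after the theorem. The first is a spectral inequality. The second will be used in Section 4.

\begin{lemma}\label{le:spec}
Let $O\subset\Omega$ be open and nonempty. There is $C=C(\Omega,O)$ such that
\[
\|f\|\le e^{C(M^p+\sqrt\Lambda)}\|\one_O^*f\|\qquad\text{for all }\Lambda\ge0,\ f\in{\rm Ran}\,P_\Lambda .
\]
\end{lemma}

\begin{lemma}\label{le:pred}
Let $h>0$, and let $m,k\ge1$ be integers with $mh\le3/S$. There is a map $E_{m,k}(z_0,\dots,z_k)=\sum_{l=0}^kc_lz_l$, with real coefficients independent of $V$, such that $\sum_l|c_l|\le\kappa3^k$ and, for all $f\in L^2(\Omega)$,
\[
\big|E_{m,k}\big((\cC e^{lhA}f)_{l=0}^k\big)-\cC e^{mhA}f\big|\le2\kappa e^{-k^2/(2m)}\|f\| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:ctrl}]
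We may assume that $\|\zeta\|=1$.

\emph{Step 1. Choice of $N$.}
Let $R\ge S$ and $f\in{\rm Ran}\,P_{R^2}$. Then $\|\nabla f\|^2\le2R^2\|f\|^2$. Lemma \ref{le:spec} and Poincar\'e's inequality on each subcube give
\[
\|f\|\le e^{CR}\|\one_Q^*f\|\le e^{CR}\big(|B^*f|+CN^{-1/d}R\|f\|\big),
\]
and the same holds with $Q_1$ and $\cC$. Hence there is $C_0\ge1$ such that, for each $R\ge S$, some $N\le e^{C_0R}$ independent of $V$ satisfies
\begin{equation}\label{fin}
\|f\|\le e^{C_0R}\min\{|B^*f|,|\cC f|\}\qquad(f\in{\rm Ran}\,P_{R^2}).
\end{equation}
Take $R=12C_0S$, $C_1=12C_0^2$ and $P=P_{R^2}$. Then $e^{C_0R}=\kappa$, and
\begin{equation}\label{high}
\|e^{tA}(I-P)\|\le e^{-R^2/(2S)}=\kappa^{-6}\qquad(t\ge\tau).
\end{equation}

\emph{Step 2. A comparison control.}
By (\ref{fin}), the map $PB:\R^N\to{\rm Ran}\,P$ has a right inverse of norm at most $\kappa$. For $\lambda\ge-M$,
\[
e^{-3\tau\lambda}\Big(\int_\tau^{2\tau}e^{-s\lambda}ds\Big)^{-1}\le\tau^{-1}e^{2\tau M}\le2Se^{2S}\le\kappa .
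\]
So there is $v_*$ with $P(e^{3\tau A}\zeta+\cR v_*)=0$ and $|v_*|\le\kappa^2$. By (\ref{high}), the vector $r_*=Hv_*+g$ satisfies $|r_*|\le2\kappa^{-4}$.

\emph{Step 3. The iteration.}
Put $\hat H=H/\kappa$ and $Y=I-\hat H^\top\hat H$, so that $0\le Y\le I$. From (\ref{land}),
\[
v_i=(I-Y^i)v_*-\kappa^{-1}\sum_{j<i}Y^j\hat H^\top r_*,\qquad
Hv_i+g=-\kappa\hat HY^iv_*+(I-\hat H\hat H^\top)^ir_* .
\]
For $0<s\le1$ and $i\ge1$ we have $(1-(1-s^2)^i)/s\le\sqrt i$ and $s(1-s^2)^i\le1/\sqrt i$. Applying this to the singular values of $\hat H$, we obtain, for $i\le D$,
\[
|v_i|\le\kappa^2+2\kappa^{-5}\sqrt D\le2\kappa^2,\qquad
|Hv_D+g|\le\kappa^3D^{-1/2}+2\kappa^{-4}\le2\kappa^{-3}.
\]

\emph{Step 4. From the output to the state.}
Let $f=e^{3\tau A}\zeta+\cR v_D$. Then $|\cC f|\le2\kappa^{-3}$, and $\|(I-P)f\|\le3\kappa^{-4}$ by (\ref{high}). Applying (\ref{fin}) to $Pf$ gives
\[
\|f\|\le\kappa|\cC f|+(\kappa+1)\|(I-P)f\|\le8\kappa^{-2}.\qedhere
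\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:spec}]
With the exponent $2/3$, this is \cite[Theorem 2.1(ii)]{PWX} for $C^2$ domains and \cite[Theorem 2.2]{NTTV} for the cube. The exponent $1/2$ is known in one-dimensional observability estimates (see \cite{ZZ}). We give a short proof of the form that we need.

By scaling, let $\Omega=(0,1)$. Put $m=\sqrt{\Lambda+M}$, and write $f=\sum a_j\xi_j$, where $(\lambda_j,\xi_j)$ are the eigenpairs of $-A$. Since $\lambda_j+M\ge\pi^2j^2$, the sum has at most $m$ terms. The function
\[
\varphi(t,x)=\sum a_j\cos\big(t\sqrt{\lambda_j+M}\big)\xi_j(x)
\]
solves $\varphi_{tt}=\varphi_{xx}-(V+M)\varphi$. Its energy density $\cE=\varphi_t^2+\varphi_x^2+m^2\varphi^2$ satisfies
\[
|\partial_t\cE-2\partial_x(\varphi_t\varphi_x)|+|\partial_x\cE-2\partial_t(\varphi_t\varphi_x)|\le4m\cE .
\]
So the energy estimate on characteristic trapezoids holds with either $t$ or $x$ as the evolution variable. Let $I_\delta\subset I_{2\delta}\subset O$ be concentric intervals of half-lengths $\delta$ and $2\delta$. For $x\in I_\delta$ and $x'\in(0,1)$ we get
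\begin{gather*}
f(x')^2\le C\int_{-1}^1\cE(t,x')\,dt\le Ce^{4m}\int_{-2}^2\cE(t,x)\,dt,\\
\int_{-\delta}^\delta\int_{I_\delta}\cE\,dx\,dt\le e^{4m}\int_{I_{2\delta}}(f'^2+m^2f^2)\,dx .
\end{gather*}
The Tur\'an--Nazarov inequality \cite{Na} states that a sum $\psi$ of $n$ exponentials with purely imaginary exponents satisfies $\sup_I|\psi|\le(C|I|/|E|)^{n-1}\sup_E|\psi|$ for every interval $I$ and every $E\subset I$ of positive measure. Take $I=[-2,2]$ and
\[
E=\Big\{|t|<\delta:\ |\psi(t)|^2\le\delta^{-1}\int_{-\delta}^\delta|\psi|^2\Big\},
\]
which has measure at least $\delta$. Applying this to $\varphi$, $\varphi_t$ and $\varphi_x$ at fixed $x$, with $n\le2m$, gives $\int_{-2}^2\cE\,dt\le e^{Cm}\int_{-\delta}^\delta\cE\,dt$. The three estimates and interpolation yield
\[
\|f\|^2\le e^{Cm}\|f\|_{H^1(I_{2\delta})}^2\le e^{Cm}\|f\|_{L^2(I_{2\delta})}\|f\|_{H^2(0,1)} .
\]
Since $\|f\|_{H^2(0,1)}\le Cm^2\|f\|$, the lemma follows.
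\end{proof}

\begin{proof}[Proof of Lemma \ref{le:pred}]
We follow \cite{NR,SV}. Let $T_j$ be the Chebyshev polynomials, and let $X$ be a sum of $m$ independent symmetric signs. The relation $2xT_j=T_{j+1}+T_{|j-1|}$ gives $x^m=\mathbb E\,T_{|X|}(x)$. It also shows that the absolute values of the coefficients of $T_j$ have sum at most $3^j$. Write
\[
\mathbb E\big[T_{|X|}(x);\,|X|\le k\big]=\sum_{l=0}^kc_l'x^l .
\]
Then $\sum|c_l'|\le3^k$. By Hoeffding's inequality, this polynomial differs from $x^m$ on $[0,1]$ by at most $2e^{-k^2/(2m)}$. Apply this to the self-adjoint operator $e^{h(A-S^2)}$, whose spectrum lies in $[0,1]$, and take $c_l=e^{(m-l)hS^2}c_l'$. Since $e^{mhS^2}\le\kappa$, both claims follow.
\end{proof}

\section{An affine family of isospectral potentials}

This section concerns operators $-\partial_x^2+q$ on $(0,L)$ with Dirichlet conditions. We fix $0<\ell<L/2$. Constants depend only on $L$ and $\ell$.

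\begin{theorem}\label{th:fam}
There are $c,M_0>0$ such that for every $M\ge M_0$ there are numbers $W\ge e^{c\sqrt M}$ and $\beta\in[cM,M]$, and smooth real potentials $q_w$, $1\le w\le W$, with the following properties.

{\rm(a)} $\|q_w\|_\infty\le M$, and $q_w=0$ on $(0,\ell)$.

{\rm(b)} $-\partial_x^2+q_w$ has the eigenvalue $-\beta$, with a normalized eigenfunction $\phi_w$ such that $\phi_w=\sqrt w\,\phi_1$ on $(0,\ell)$.

{\rm(c)} For every $t\ge0$, the operator $\one_{(0,\ell)}^*e^{t(\partial_x^2-q_w)}\one_{(0,\ell)}$ is an affine function of $w$.
\end{theorem}

Multiplying the spectral weight of a deep bound state by $w$ moves it a distance of order $M^{-1/2}\ln w$ and keeps the potential of size $M$. It also changes the potential slightly on $(0,\ell)$, and a law with large gain could detect this change. We remove it exactly by small changes of the other weights. The tool is the following classical transformation \cite{GL,PT}, whose proof we recall after that of the theorem.

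\begin{lemma}\label{le:GL}
Let $q\in C^\infty[0,L]$ be real, with normalized eigenpairs $(\lambda_j,\xi_j)$. Let $\varepsilon_j>-1$ decrease in modulus faster than any power of $j$, and put $\Phi(x,y)=\sum_j\varepsilon_j\xi_j(x)\xi_j(y)$. Then
\begin{equation}\label{GL}
K(x,y)+\Phi(x,y)+\int_0^xK(x,s)\Phi(s,y)\,ds=0\qquad(0\le y\le x\le L)
\end{equation}
has a unique solution, and it is smooth. Put $\cT f(x)=f(x)+\int_0^xK(x,s)f(s)\,ds$. The potential $\tilde q=q+2\frac d{dx}K(x,x)$ has the same eigenvalues as $q$, and the functions $\sqrt{1+\varepsilon_j}\,\cT\xi_j$ form an orthonormal basis of corresponding eigenfunctions.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:fam}]
Fix $2\ell<\ell_1<\ell_2<L$ and put $\delta=(\ell_2-\ell_1)/2$. Fix a smooth function $\rho:[0,L]\to[0,1]$ that vanishes on $[0,\ell_2]$ and equals one near $L$. Let $\mu$ be large, put $q=-\mu^2\rho$, and let $(\lambda_j,\xi_j)$ be the normalized eigenpairs of $\mathsf H=-\partial_x^2+q$. By the min-max principle,
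\[
\lambda_j\ge(\pi j/L)^2-\mu^2,\qquad\lambda_1=-\nu^2\quad\text{with }\mu/2\le\nu\le\mu .
\]
On $(0,\ell_2)$ we have $\xi_1(x)=a\sinh\nu x$, and the normalization gives
\begin{equation}\label{asmall}
a^2\le C\mu e^{-2\nu\ell_2}.
\end{equation}

\emph{Step 1. A small function of $\mathsf H$ that agrees with $\xi_1\otimes\xi_1$ on $(0,\ell)$.}
Fix an even $\chi\in C_c^\infty(-\ell_1,\ell_1)$ that equals one on $[-2\ell,2\ell]$. Put
\[
g(t)=-\frac{a^2}2\chi(t)\cosh\nu t,\qquad g_j=\int_\R g(t)\cos\big(t\sqrt{\lambda_j}\big)\,dt,\qquad
\mathsf D=\xi_1\otimes\xi_1-\sum_jg_j\,\xi_j\otimes\xi_j .
\]
We claim that
\begin{equation}\label{cancel}
\one_{(0,\ell)}^*\,\mathsf D\,\one_{(0,\ell)}=0 .
\end{equation}
Let $f\in C_c^\infty(0,\ell)$, extended to $\R$ as an odd function. The wave $\cos(t\sqrt{\mathsf H})f$ needs time at least $2(\ell_2-\ell)>\ell_1$ to reach the support of $q$ and return to $(0,\ell)$. So it equals $\frac12(f(x+t)+f(x-t))$ for $0<x<\ell$ and $|t|\le\ell_1$. For such $x$, therefore,
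\[
\sum_jg_j\langle f,\xi_j\rangle\xi_j(x)=\int_0^\ell\big(g(x-y)-g(x+y)\big)f(y)\,dy .
\]
The kernel on the right is $a^2\sinh\nu x\,\sinh\nu y=\xi_1(x)\xi_1(y)$. This proves (\ref{cancel}).

The numbers $g_j$ decrease faster than any power of $j$. Since $|\cos(t\sqrt{\lambda_j})|\le e^{\nu|t|}$, integration by parts and (\ref{asmall}) give
\[
(\lambda_j+2\mu^2)^3|g_j|\le\int_\R\big|(2\mu^2-\partial_t^2)^3g\big|\,e^{\nu|t|}dt\le C\mu^6a^2e^{2\nu\ell_1}\le C\mu^7e^{-2\delta\mu}.
\]
Put $\Theta=e^{\delta\mu}$. As $\sum_j(\lambda_j+2\mu^2)^{-1}\le C$, we obtain
\begin{equation}\label{gsmall}
\Theta\sum_j(\lambda_j+2\mu^2)^2|g_j|\le C\mu^7e^{-\delta\mu}.
\end{equation}

\emph{Step 2. A large change of the first weight.}
Let $0\le\theta\le\Theta$. Apply Lemma \ref{le:GL} to $q$, with $\varepsilon_1=\theta$ and $\varepsilon_j=0$ for $j\ge2$. With $J(x)=1+\theta\int_0^x\xi_1^2$, the solution of (\ref{GL}) is $-\theta\xi_1(x)\xi_1(y)/J(x)$. The new potential is
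\[
q^{(1)}=q-\frac{4\theta\xi_1\xi_1'}J+\frac{2\theta^2\xi_1^4}{J^2}.
\]
We claim that
\begin{equation}\label{Jest}
\theta\big(\xi_1^2+\mu^{-2}\xi_1'^2\big)\le C\mu J\quad\text{on }[0,L].
\end{equation}
Since $|\xi_1''|\le\mu^2|\xi_1|$, the rescaled embedding $H^2\subset C^1$ gives, for $x\ge1/\mu$,
\[
\xi_1(x)^2+\mu^{-2}\xi_1'(x)^2\le C\mu\int_{x-1/\mu}^x\xi_1^2 .
\]
For $x\le1/\mu$, the left side of (\ref{Jest}) is at most $C\Theta a^2\le C\mu$, by (\ref{asmall}) and $\delta<\ell_2$. This proves (\ref{Jest}), and hence $\|q^{(1)}\|_\infty\le C\mu^2$.

\emph{Step 3. A small change of all weights.}
Apply Lemma \ref{le:GL} to $q^{(1)}$, with
\[
\varepsilon_1=-\frac{\theta g_1}{1+\theta},\qquad\varepsilon_j=-\theta g_j\quad(j\ge2).
\]
For large $\mu$, these numbers exceed $-1$ by (\ref{gsmall}). By Step 2, the $j$-th normalized eigenfunction of $q^{(1)}$ has $H^2$ norm, and hence $C^1$ norm, at most $C(\lambda_j+2\mu^2)$. So (\ref{gsmall}) gives $\|\Phi\|_{C^1}\le C\mu^7e^{-\delta\mu}$. For large $\mu$ the integral operator in (\ref{GL}) has norm at most $1/2$ in the sup norm. Equation (\ref{GL}) and its first derivatives then give $\|K\|_{C^1}\le C\|\Phi\|_{C^1}$. Thus the resulting potential satisfies $\|q^{(2)}\|_\infty\le C_2\mu^2$, where $C_2\ge1$ is independent of $\mu$ and $\theta$.

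\emph{Step 4. The two changes cancel on $(0,\ell)$.}
Let $\cT$ be the product of the two transformation operators. It is the identity plus a Volterra operator with continuous kernel. The potential $q^{(2)}$ has the orthonormal eigenbasis $\sqrt{w_j}\,\cT\xi_j$, where
\[
w_1=1+\theta(1-g_1),\qquad w_j=1-\theta g_j\quad(j\ge2).
\]
Parseval's identity for this basis reads $\cT(I+\theta\mathsf D)\cT^*=I$. By the Volterra structure, $\one_{(0,\ell)}^*\cT=\cT_0\one_{(0,\ell)}^*$, where $\cT_0$ acts on $L^2(0,\ell)$ and has spectrum $\{1\}$. Compressing the identity and using (\ref{cancel}), we find $\cT_0\cT_0^*=I$. So $\cT_0$ is unitary with spectrum $\{1\}$, that is, $\cT_0=I$.

The normalized eigenfunctions of $q^{(2)}$ therefore equal $\sqrt{w_j}\,\xi_j$ on $(0,\ell)$. The eigenvalue equation for $j=1$ shows that $q^{(2)}=0$ there. On $(0,\ell)^2$ the heat kernel is
\[
\sum_jw_je^{-\lambda_jt}\xi_j(x)\xi_j(y),
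\]
which is affine in $\theta$. Take $w=w_1$ as the parameter and write $q_w=q^{(2)}$. Then $w$ is affine in $\theta$ and runs over $[1,W]$ with $W\ge\Theta/2$. The choices $\mu=\sqrt{M/C_2}$ and $\beta=\nu^2$ complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:GL}]
The kernel $\Phi$ is smooth; we use the same letter for its operator. The operator $I+\Phi$ is positive definite, and so are its compressions to the spaces $L^2(0,x)$. Hence (\ref{GL}) has a unique solution, which is smooth. Since $\Phi$ vanishes on the boundary of $[0,L]^2$, we have $K(x,0)=0$ and $K(L,y)=0$.

Apply $\partial_x^2-\partial_y^2+q(y)-\tilde q(x)$ to (\ref{GL}), use $\Phi_{xx}-q(x)\Phi=\Phi_{yy}-q(y)\Phi$, and integrate twice by parts. This shows that $K_{xx}-K_{yy}+(q(y)-\tilde q(x))K$ solves the homogeneous form of (\ref{GL}), so it vanishes. Two more integrations by parts give $(-\partial_x^2+\tilde q)\cT\xi_j=\lambda_j\cT\xi_j$. Also $\cT\xi_j$ vanishes at $0$ and $L$.

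By (\ref{GL}), the kernel of $\cT(I+\Phi)-I$ is supported in $\{y\ge x\}$. The same is then true of $\cT(I+\Phi)\cT^*-I$. This operator is self-adjoint, so it is zero. Hence the invertible operator $\cT(I+\Phi)^{1/2}$ is unitary, and it maps $\xi_j$ to $\sqrt{1+\varepsilon_j}\,\cT\xi_j$.
\end{proof}

\begin{remark}
The condition $\ell<L/2$ cannot be dropped from this construction. By the theorem of Hochstadt and Lieberman \cite{HL}, isospectral potentials that agree on $(0,L/2)$ are equal.
\end{remark}

\section{Output feedback stabilization with an unknown potential}

\subsection{Design of the feedback law}

Let $\gamma>0$ and $S=M^p+\sqrt\gamma$. Take $\kappa$, $D$ and $N$ from Theorem \ref{th:ctrl}, and put
\[
J=1+D(1+N^2),\qquad k=\lceil\kappa^2\rceil J,\qquad n=9kJ .
\]
Since $\kappa\ge e^{12}$ and $N\le\kappa$, we have
\begin{equation}\label{sizes}
\begin{gathered}
J\le\kappa^{15},\qquad\kappa^{14}\le k\le2\kappa^{17},\qquad n\le\kappa^{33},\\
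e^{-k^2/(6n)}\le e^{-\kappa},\qquad n3^{-k}\le e^{-\kappa},\qquad2\kappa^2e^{-\kappa}\le\kappa^{-30}.
\end{gathered}
\end{equation}
Let $0<T\le\kappa^{-34}$. Then $T\le1/(2nS)$, so some multiple $h$ of $T$ lies in $[\frac1{2nS},\frac1{nS}]$. Put $\tau=nh$. The law reads only the samples at multiples of $h$, and it restarts with empty memory at each multiple of $3\tau$. We describe it on $[0,3\tau)$.

Divide $[0,\tau)$ into $J$ slots of length $9kh$. In a slot that begins at time $s$, write $z_l=\cC y(s+lh)$. An \emph{experiment with input $r\in\R^N$} occupies one slot. In it, the control equals $Br$ on $[s+7kh,s+(7k+1)h)$ and vanishes otherwise. Its \emph{result} is
\begin{equation}\label{result}
\sum_{m=n}^{2n-1}E_{m,k}(d_0,\dots,d_k),\qquad d_l=z_{7k+1+l}-E_{7k+1+l,\,7k}(z_0,\dots,z_{7k}),
\end{equation}
where the maps $E_{m,k}$ come from Lemma \ref{le:pred}. Thus we subtract the predicted free output and then extrapolate what remains. We shall see that the result is close to $Hr$. The law proceeds as follows.
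\begin{enumerate}
\item In the first slot, apply no control. Set $\tilde g=E_{3n,k}(z_0,\dots,z_k)$ and $\tilde v_0=0$.
\item For $i=0,\dots,D-1$, use $1+N^2$ slots. First run an experiment with input $\tilde v_i$, add $\tilde g$ to its result, and call the sum $\eta$. Then, for each pair $(j,l)\in\{1,\dots,N\}^2$, run an experiment with input $\eta_l\mathbf e_j$, and let $o_{jl}$ be the $l$-th component of its result. Here $(\mathbf e_j)$ is the standard basis of $\R^N$. Set
\[
\tilde v_{i+1}=\tilde v_i-\kappa^{-2}\sum_{j,l}o_{jl}\,\mathbf e_j .
\]
\item Apply the control $B\tilde v_D$ on $[\tau,2\tau)$, and no control on $[2\tau,3\tau)$.
\end{enumerate}
Every operation is linear in the samples already taken, and none involves $V$. So these rules define a linear sampled-data law $\cF$ with sampling period $T$, whose control is constant between sampling instants.

\begin{theorem}\label{th:up}
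There is $C=C(\Omega,\omega,\omega_1)$ such that the following holds. Let $M\ge1$, $\gamma>0$, $S=M^p+\sqrt\gamma$ and $0<T\le e^{-CS}$. Then the law $\cF$ above uses $N\le e^{CS}$ sensors and $N$ actuators, and $\|\cF\|\le\exp(e^{CS})$. For every $V\in\cV_M$, every solution of {\rm(\ref{eq})} with $u=\cF z$ satisfies
\[
\|y(t)\|+\|u(t)\|\le e^{CS}e^{-\gamma t}\|y(0)\|\qquad(t\ge0).
\]
\end{theorem}

\begin{proof}
We take $C=34C_1$. Let $\zeta=y(0)$ have norm one, and let $g$ and $v_i$ be as in (\ref{land}).

\emph{Step 1. Accuracy of one experiment.}
Let $f$ be the state at the beginning of the slot, and put $\Gamma=\int_0^he^{sA}B\,ds$. Then $\|\Gamma\|\le\kappa h$, and for $0\le l\le k$,
\[
z_{7k+1+l}=\cC e^{(7k+1+l)hA}f+\cC e^{lhA}\Gamma r .
\]
The samples $z_0,\dots,z_{7k}$ are those of the free solution starting at $f$. Since $7k+1+l\le9k$ and $49/18>\ln9$, Lemma \ref{le:pred} gives
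\[
|d_l-\cC e^{lhA}\Gamma r|\le2\kappa9^{-k}\|f\| .
\]
By (\ref{RH}), $H=\sum_{m=n}^{2n-1}\cC e^{mhA}\Gamma$. Use Lemma \ref{le:pred} again, together with $nh\le1$ and (\ref{sizes}). It follows that the result (\ref{result}) differs from $Hr$ by at most
\begin{equation}\label{acc}
n\big(2\kappa e^{-k^2/(4n)}\kappa h|r|+\kappa3^k\cdot2\kappa9^{-k}\|f\|\big)\le\kappa^{-30}(|r|+\|f\|).
\end{equation}
In the same way, $|\tilde g-g|\le2\kappa e^{-k^2/(6n)}\le\kappa^{-30}$.

\emph{Step 2. The experiments hardly move the state.}
Suppose that all inputs used so far have norm at most $\kappa^4$. Each is applied for time $h$. By (\ref{grow}), their total contribution to the state at any time up to $3\tau$ is at most
\begin{equation}\label{side}
\kappa\cdot Jh\cdot\kappa^4\le\kappa^5/(9k)\le\kappa^{-9}.
\end{equation}
So the next slot begins with $\|f\|\le2\kappa$. If its input also has norm at most $\kappa^4$, then the error in (\ref{acc}) is at most $\epsilon:=2\kappa^{-26}$.

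\emph{Step 3. The law follows the iteration {\rm(\ref{land})}.}
We show by induction on $i\le D$ that $|\tilde v_i-v_i|\le i\kappa^{-24}$, and that all inputs used to compute $\tilde v_i$ have norm at most $\kappa^4$. This is clear for $i=0$. Assume it for some $i<D$. By (\ref{landest}), $|\tilde v_i|\le3\kappa^2$. Step 2 gives
\[
|\eta-(H\tilde v_i+g)|\le2\epsilon,\qquad|\eta|\le3\kappa^3+\kappa+1\le\kappa^4 .
\]
So Step 2 applies to each of the next $N^2$ experiments, and $|o_{jl}-H_{lj}\eta_l|\le\epsilon$. Hence $\sum_{j,l}o_{jl}\mathbf e_j$ differs from $H^\top\eta$ by at most $\kappa^2\epsilon$. Since $\|I-\kappa^{-2}H^\top H\|\le1$, we conclude that
\[
|\tilde v_{i+1}-v_{i+1}|\le|\tilde v_i-v_i|+\epsilon+2\epsilon/\kappa\le(i+1)\kappa^{-24}.
\]

\emph{Step 4. Decay.}
By (\ref{landest}), Step 3 and (\ref{side}),
\[
\|y(3\tau)\|\le8\kappa^{-2}+\kappa D\kappa^{-24}+\kappa^{-9}\le\kappa^{-1}.
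\]
On $[0,3\tau)$ we have $\|u\|\le\kappa^4$ and $\|y\|\le\kappa+\kappa^{-9}+3\kappa^3\le\kappa^4$. Since $3\tau\gamma\le3S\le\ln\kappa$, repeating the cycle gives $\|y(t)\|+\|u(t)\|\le2\kappa^5e^{-\gamma t}$.

\emph{Step 5. The norm.}
Feed the law with any signal $z$ bounded by one. By Lemma \ref{le:pred}, the vector $\tilde g$ and every result (\ref{result}) have norm at most $2n\kappa^23^{8k}$. Every control value is bounded by $J$ times this number. So $\|\cF\|\le\kappa^{51}3^{8k}\le\exp(\kappa^{18})$.
\end{proof}

\begin{remark}
A constant gain cannot replace $\cF$ in general. Let $\Omega=(0,1)$ and $\omega\cup\omega_1\subset(0,b)$ with $b<1$, and let $F:L^2(\omega_1)\to L^2(\omega)$ be bounded and linear. The map $y\mapsto y''+\one_\omega F\one_{\omega_1}^*y$, from $\{y\in H^2(0,b):y(0)=0\}$ to $L^2(0,b)$, has index one. Take a nonzero element of its kernel. Its Cauchy data at $b$ match a multiple of $\sin\sigma(1-x)$ for some $\sigma$ with $\sigma(1-b)\in[\pi,2\pi]$. Let $V=0$ on $(0,b)$ and $V=-\sigma^2$ on $(b,1)$. Then the loop $u=Fz$ has a nonzero steady state, with or without sample and hold.
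\end{remark}

\subsection{A lower bound on the sampling rate}

\begin{theorem}\label{th:rate}
Let $\Omega=(0,1)^d$ and $\omega\cup\omega_1\subset\{x_1<b\}$ with $b<1/2$. There are $c,M_0>0$, depending only on $b$ and $d$, with the following property. Let $M\ge M_0$, and let $\cF$ be a linear sampled-data law with instants $(t_n)$. If all closed-loop solutions are bounded for every $V\in\cV_M$, then
\[
\liminf_{t\to\infty}\frac{\#\{n:\ t_n<t\}}t\ge e^{c\sqrt M}.
\]
\end{theorem}

This theorem and the next one use the same lemma.

\begin{lemma}\label{le:remez}
Let $W\ge4$ and $\alpha>0$. For each $t>0$, let $p_t$ be a real polynomial of degree at most $n(t)$ with $p_t(0)=e^{\alpha t}$. If $\sup_t|p_t(w)|<\infty$ for every $w\in[1,W]$, then
\[
\liminf_{t\to\infty}n(t)/t\ge\alpha\sqrt W/4 .
\]
\end{lemma}

\begin{proof}
The closed sets $\{w\in[1,W]:\sup_t|p_t(w)|\le m\}$, $m=1,2,\dots$, increase to $[1,W]$. So one of them, say $E$, has measure at least $W-2$. The Remez inequality \cite[Section 5.1]{BE} states that a real polynomial $\pi$ of degree at most $n$ satisfies
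\[
\max_{[0,W]}|\pi|\le T_n\big(2W/|E|-1\big)\max_E|\pi| .
\]
Here $2W/|E|-1\le1+8/W\le\cosh(4/\sqrt W)$. Hence $e^{\alpha t}\le m\exp(4n(t)/\sqrt W)$ for all $t$, which proves the lemma.
\end{proof}

We also need Theorem \ref{th:fam} on the cube. Given $L\le1$ and $\ell<L/2$, put
\[
\Omega_+=\{x\in\Omega:\ x_1>1-L\},\qquad Z=\{x\in\Omega_+:\ x_1<1-L+\ell\}.
\]
Let $V_w(x)=q_w(x_1-1+L)$ on $\Omega_+$ and $V_w=0$ elsewhere. Then $V_w\in\cV_M$. Let $A_w^+$ be $\Delta-V_w$ on $\Omega_+$ with Dirichlet conditions. For large $M$ we have $W\ge4$ and $\alpha:=\beta-(d-1)\pi^2\in[1,M]$. By separation of variables, there are normalized functions $\Xi_w$ such that, with $\Xi=\Xi_1$,
\begin{equation}\label{cube}
A_w^+\Xi_w=\alpha\Xi_w,\qquad\Xi_w=\sqrt w\,\Xi\ \text{ on }Z,\qquad
U_w(t):=\one_Z^*e^{tA_w^+}\one_Z\ \text{ is affine in }w .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:rate}]
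Take $L=1$ and $\ell=b$, so that $\Omega_+=\Omega$ and $\omega\cup\omega_1\subset Z$. Let $y_w$ be the closed-loop solution with $V=V_w$ and $y_w(0)=\sqrt w\,\Xi_w$. Denote its output and control by $z_w$ and $u_w$. By (\ref{cube}),
\[
z_w(t_n)=\one_{\omega_1}^*\Big(we^{\alpha t_n}\Xi+\int_0^{t_n}U_w(t_n-s)\one_\omega u_w(s)\,ds\Big).
\]
The law is linear, and $U_w$ raises the degree in $w$ by at most one. By induction, $z_w(t_n)$ and the restriction of $u_w$ to $[t_n,t_{n+1})$ are polynomials in $w$ of degree at most $n+1$, with no constant term. Again by (\ref{cube}),
\[
p_t(w):=w^{-1/2}\langle y_w(t),\Xi_w\rangle=e^{\alpha t}+\int_0^te^{\alpha(t-s)}\langle\one_\omega u_w(s),\Xi\rangle\,ds .
\]
So $p_t$ is a polynomial of degree at most $\#\{n:t_n<t\}$, with constant term $e^{\alpha t}$. For each $w\in[1,W]$, the quantity $|p_t(w)|\le\|y_w(t)\|$ is bounded in $t$. Lemma \ref{le:remez} and $W\ge e^{c\sqrt M}$ give the result, after decreasing $c$.
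\end{proof}

\begin{remark}
If a drift is also unknown, the same bound holds for every $\Omega$ and all $\omega,\omega_1$ at positive distance. Take a smooth $\psi$ that equals $0$ on $\omega$ and $1$ on $\omega_1$. For $1\le w\le e^{c\sqrt M}$, the operator $w^\psi(\Delta+M/2)w^{-\psi}$ has drift bounded by $\sqrt M$ and potential bounded by $M$. Its input-output map is $w$ times a fixed one. The proof above applies with $y(0)=w^\psi\Xi$ and $p_t(w)=\langle w^{-\psi}y(t),\Xi\rangle$, where $\Xi$ is now the first Dirichlet eigenfunction of $\Omega$.
\end{remark}

\subsection{A lower bound on the norm of the feedback law}

\begin{theorem}\label{th:norm}
Let $\Omega=(0,1)^d$, $\omega\cup\omega_1\subset\{x_1<b\}$ with $b<1$, and ${\rm dist}(\omega,\omega_1)>0$. There are $c,M_0>0$, depending only on $b$, $d$ and this distance, with the following property. Let $M\ge M_0$, and let $\cF$ be a linear law. If all closed-loop solutions are bounded for every $V\in\cV_M$, then $\|\cF\|\ge\exp(e^{c\sqrt M})$.
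\end{theorem}

\begin{proof}
We may assume that $G:=\max\{1,\|\cF\|\}$ is finite. Use (\ref{cube}) with $L=1-b$ and $\ell=L/3$.

\emph{Step 1. We rewrite the closed loop so that $V_w$ enters only through $U_w$.}
Fix smooth functions $\chi_\pm$ of $x_1$ with values in $[0,1]$. Let $\chi_+$ equal $0$ for $x_1\le b+\ell/5$ and $1$ for $x_1\ge b+2\ell/5$. Let $\chi_-$ equal $1$ for $x_1\le b+3\ell/5$ and $0$ for $x_1\ge b+4\ell/5$. The first-order operators $\mathcal L_\pm=[\Delta,\chi_\pm]$ are supported in the two transition slabs $Z_\pm\subset Z$.

For $w\in[1,W]$, let $y$ be the closed-loop solution with $V=V_w$ and $y(0)=\sqrt w\,\chi_+\Xi_w$. It is continuous with values in $H_0^1(\Omega)$. Put $y_\pm=\chi_\pm y$ and $f_\pm=\mathcal L_\pm y$. Since $\chi_-V_w=0$, we have
\[
y_-'=\Delta y_-+\one_\omega\cF z-f_-\ \text{ in }\Omega,\qquad y_+'=A_w^+y_+-f_+\ \text{ in }\Omega_+ .
\]
The initial data are $w\chi_-\chi_+\Xi$ and $\sqrt w\,\Xi_w-w\Xi^\flat$, where $\Xi^\flat=(1-\chi_+^2)\Xi$ vanishes outside $Z$. Duhamel's formula gives
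\begin{equation}\label{sys}
\begin{aligned}
&z=\one_{\omega_1}^*y_-,\qquad f_+=\mathcal L_+y_-,\qquad f_-=\mathcal L_-y_+,\\
&y_-(t)=we^{t\Delta}(\chi_-\chi_+\Xi)+\int_0^te^{(t-s)\Delta}\big(\one_\omega\cF z-f_-\big)(s)\,ds,\\
&y_+(t)=we^{\alpha t}\Xi-wU_w(t)\Xi^\flat-\int_0^tU_w(t-s)f_+(s)\,ds\quad\text{on }Z .
\end{aligned}
\end{equation}
Substituting the last two lines into the first, we regard (\ref{sys}) as a linear fixed-point equation for $(z,f_+,f_-)$.

\emph{Step 2. We solve {\rm(\ref{sys})} for complex $w$ with $|w|\le2W$.}
Extend $U_w$ by the formula
\[
U_w=\frac{(W-w)U_1+(w-1)U_W}{W-1},
\]
whose coefficients are bounded by an absolute constant. Extend $\cF$ complex linearly; its norm is then at most $2G$. For a potential bounded by $M$ we have $\|\nabla v\|^2\le\langle(M-A)v,v\rangle$. So the spectral theorem and Poincar\'e's inequality give
\begin{equation}\label{smooth}
\|\mathcal L_+e^{t\Delta}\|+\|\mathcal L_-U_w(t)\|\le Ct^{-1/2}e^{Mt}.
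\end{equation}
Put $r={\rm dist}(\omega_1,\omega\cup Z_-)>0$. The Davies--Gaffney estimate \cite{Da} states that
\begin{equation}\label{DG}
\|\one_{\omega_1}^*e^{t\Delta}\one_{\omega\cup Z_-}\|\le e^{-r^2/(4t)}.
\end{equation}

Let $\vartheta\ge1$ and $\sigma=M+1+\vartheta^2$. On continuous functions from $[0,\infty)$ to $L^2(\omega_1)\times L^2(Z_+)\times L^2(Z_-)$, use the norm
\[
\sup_{t\ge0}e^{-\sigma t}\max\{G\|z(t)\|,\|f_+(t)\|,\|f_-(t)\|\}.
\]
By (\ref{smooth}) and (\ref{DG}), the linear part of (\ref{sys}) has norm at most
\[
3G\int_0^\infty e^{-\sigma t-r^2/(4t)}dt+C\int_0^\infty t^{-1/2}e^{-(\sigma-M)t}dt\le3Ge^{-r\vartheta}+C/\vartheta .
\]
Here we used $\vartheta^2t+r^2/(4t)\ge r\vartheta$. Choose $\vartheta=C_3(1+\ln G)$, with a geometric constant $C_3$ so large that the right side is at most $1/2$.

The linear part is affine in $w$. The inhomogeneous part is a polynomial in $w$ with no constant term. It has finite norm, because $\chi_-\chi_+\Xi\in H_0^1(\Omega)$, $\Xi^\flat\in H_0^1(\Omega_+)$ and $\alpha\le M$. The Neumann series therefore gives a solution that is holomorphic and bounded for $|w|<2W$ and vanishes at $w=0$. It is real for real $w$. The same estimate gives uniqueness on finite time intervals, so for $w\in[1,W]$ this solution is the one from Step 1.

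\emph{Step 3. Conclusion.}
Define
\[
X(t,w)=e^{\alpha t}\big(1-w\langle\Xi^\flat,\Xi\rangle\big)-\int_0^te^{\alpha(t-s)}\langle f_+(s),\Xi\rangle\,ds .
\]
This function is holomorphic in $w$, and $X(t,0)=e^{\alpha t}$. Since $\alpha\le\sigma-1$, we have $|X(t,w)|\le C'e^{\sigma t}$ for $|w|<2W$, where $C'$ is independent of $t$ and $w$. For $w\in[1,W]$, (\ref{cube}) gives $X(t,w)=w^{-1/2}\langle y_+(t),\Xi_w\rangle$, which is bounded in $t$ by assumption.

Let $p_t$ be the Taylor polynomial of $X(t,\cdot)$ at zero of degree $n(t)=\lceil\sigma t/\ln2\rceil$. By Cauchy's estimates,
\[
|X(t,w)-p_t(w)|\le C'e^{\sigma t}2^{-n(t)}\le C'\qquad(|w|\le W).
\]
So Lemma \ref{le:remez} applies and gives $\sigma/\ln2\ge\alpha\sqrt W/4$. Hence
\[
M+1+C_3^2(1+\ln G)^2\ge\sqrt W/6 .
\]
Since $W\ge e^{c\sqrt M}$, we obtain $\ln G\ge e^{c\sqrt M}$ for large $M$, after decreasing $c$.
\end{proof}

\end{document}
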